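\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Bare simulation without growth conditions:\\
general spaces, admissible dimensions and the optimal error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
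Broniatowski and Stummer express the constrained minimum of a continuous
function on $\R^K$ as the exponential rate of an expectation over $n$
independent random weights. They need a fixed dimension $K$, and either a
compact constraint set or an objective which dominates the simulated base
divergence. We show that one spare weight per block removes the compactness
and growth conditions altogether, and that the formula then extends to
functionals of densities on a general probability space. It holds for all
regular problems if and only if the underlying partitions approximate $L^1$
and have $o(n)$ cells. For Lipschitz objectives on a box we determine the
worst-case error up to $O(K/n)$. In fixed dimension it is
$K\log n/(2n)+O(1/n)$ for every weight distribution, and no Laplace-type
formula with the same exponent $n$ has a smaller leading term. Without spare
weights, logarithmic growth of the objective suffices and cannot be weakened
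in general. We also treat the total-mass constraint and determine the almost
sure limits of the associated estimators.
\end{abstract}

\section{Introduction}

\IEEEPARstart{B}{are} simulation (BS) was introduced by Broniatowski \&
Stummer \cite{BS1} as a way of computing constrained minima of certain
$\varphi$-divergences from i.i.d.\ random weights. The main theorem of their
sequel \cite[Theorem 22]{BS2} extends the method to general objectives. It
states that
\begin{equation}
\inf_{\Omega}\Phi=-\lim_{n\to\infty}\frac1n\log
\E\Big[\exp\big(n\,(D(\xi_n)-\Phi(\xi_n))\big)\,\mathbf 1_\Omega(\xi_n)\Big]
\label{old}
\end{equation}
whenever $\Omega\subset\R^K$ lies in the closure of its interior, $\Phi$ is
continuous, and either $\Omega$ is compact or
\begin{equation}
\Phi\ge D-c\quad\text{on $\Omega$, for some constant $c$.}
\label{growth}
\end{equation}
For maximization over non-compact sets they require $\Phi\le c-D$
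\cite[Theorem 32]{BS2}.

Their construction has three steps. \emph{First}, one picks a base divergence
$D$ whose generator is the Cram\'er transform of a weight distribution.
\emph{Second}, one splits $n$ weights into $K$ blocks; the vector $\xi_n$ of
normalized block sums obeys a large deviation principle with rate $D$.
\emph{Third}, Varadhan's lemma is applied to $D-\Phi$, which \eqref{growth}
bounds from above.

Condition \eqref{growth} ties the weights to the objective. For Gaussian
weights it excludes the total variation distance on $\R^K$, and for all
weights it excludes bounded objectives on unbounded sets. Moreover, the
dimension in \eqref{old} is fixed, no error bound is given, and the
estimators of \cite[Section XII]{BS2} converge only in an iterated limit. We
know of no later strengthening of \eqref{old}. Our goals are:

\begin{enumerate}
\item[(G1)] to obtain \eqref{old} and its counterpart for maxima with
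\emph{no compactness or growth condition}, by enlarging each block slightly,
and to find the growth that is needed without this change;
\item[(G2)] to pass from vectors to \emph{densities on a general probability
space}, with a necessary and sufficient condition on the discretization;
\item[(G3)] to give \emph{non-asymptotic error bounds} whose leading term is
optimal, constant included;
\item[(G4)] to determine \emph{how many replications} the estimators need.
\end{enumerate}

Several earlier works are close to ours. Large deviation principles for
weighted empirical measures on general spaces are due to, among others, Najim
\cite{Naj} and Trashorras \& Wintenberger \cite{TW}. They use weak
topologies, in which $D-\Phi$ is generally discontinuous, so Varadhan's lemma
does not give (G2). Growing partitions appear in the large deviation results
of Boucher et al.\ \cite{BET} and Beirlant et al.\ \cite{BDGV}, and our
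condition on the partitions parallels the consistency criterion for
histograms of Abou-Jaoud\'e \cite{AJ}. Behind (G1) is the classical
integrability of subcritical exponentials of a Cram\'er transform
\cite[Lemma 5.1.14]{DZ}. For $\Phi=0$, the expectation in \eqref{old} is
essentially the normalizing integral of Shtarkov \cite{Sht}, whose order
$n^{K/2}$ on compact parameter sets is well known; see Gr\"unwald \&
Harremo\"es \cite{GH}. Holzm\"uller \& Bach \cite{HB} bound the error of the
Laplace approximation to the maximum of a Lipschitz function under Lebesgue
measure on a cube. Dragomir et al.\ \cite{DPP} study a sampled Laplace
approximation for smooth proposal densities and a non-degenerate minimizer.
Our weights, in contrast, may be lattice or singular. The optimality proof
for (G3) uses the weight measure of an interval from Willerton
\cite[Theorem 2]{Wil}, who attributes it to Leinster and Speyer. The
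exponential threshold in (G4) is of the kind known for importance sampling
from Chatterjee \& Diaconis \cite{CD}.

Section \ref{S2} fixes the setting. Goals (G1) and (G2) are reached in
Section \ref{S3}, and for probability densities in Section \ref{S4}. Sections
\ref{S5} and \ref{S6} deal with (G3) and (G4). The proofs are collected in
Appendix \ref{App}.

\section{The minimization paradigm on a general probability space}
\label{S2}

\subsection{Weights, base divergence and blocks}

Let $\zeta$ be a non-degenerate distribution on $\R$ with mean $1$ such that
$\Lambda(z):=\log\int e^{zy}\,\zeta(dy)$ is finite near $0$. As in
\cite[Condition 5]{BS2}, the divergence generator is
\[
\varphi(t):=\sup_{z\in\R}\,\big(zt-\Lambda(z)\big).
\]
It is convex, lower semicontinuous and nonnegative, and it vanishes only at
$1$. The interior $]a,b[$ of its effective domain contains $1$. We write
$\Wb_m$ for the average of $m$ independent $\zeta$-distributed weights, and
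$\Pi$ and $\E$ for probability and expectation over the weights.

Let $(\cX,\mathcal F,P)$ be a probability space and $\|\cdot\|$ the norm of
$L^1=L^1(P)$. We identify a signed measure $Q\ll P$ with its density $q$. The
\emph{base divergence} is
\[
D(q):=\int\varphi(q)\,dP .
\]
The setting of \cite{BS2} is $\cX=\{1,\dots,K\}$, where a vector $\mathbf Q$
has density $q(k)=Q_k/P(\{k\})$. A reference measure of another total mass is
normalized as in \cite[Remark 6]{BS2}.

For each large $n$, let $\pi_n=\{A_1,\dots,A_{K_n}\}$ be a measurable
partition of $\cX$ with
\[
u_k:=nP(A_k)\ge1,\qquad k=1,\dots,K_n .
\]
The same lower bound is imposed in \cite{BS2}. Let $T_n$ denote conditional
expectation given $\pi_n$. The $k$-th block receives
\begin{equation}
n_k:=\lceil u_k\rceil+1
\label{spare}
\end{equation}
weights, so fewer than $n+2K_n$ weights are used in all. With $Y_k$ the
average of the $k$-th block, put
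\[
\xi_n:=\sum_{k=1}^{K_n}Y_k\mathbf 1_{A_k}.
\]
This differs from \cite{BS2} in two respects: block sizes are rounded up and
increased by one \emph{spare weight}, and block sums are divided by the
actual block size.

We encode the problem $\inf_\Omega\Phi$ by the function $F$ that equals
$\Phi$ on $\Omega$ and $+\infty$ elsewhere. For every Borel function
$F:L^1\to[-\infty,\infty]$ set
\begin{equation}
B_n(F):=-\frac1n\log\E\exp\big(n\,(D(\xi_n)-F(\xi_n))\big)
=-\frac1n\log\int e^{-nF}\,d\nu_n,
\label{Bn}
\end{equation}
where $\nu_n(G):=\E[e^{nD(\xi_n)}\mathbf 1_G(\xi_n)]$. This is well defined,
since $D(\xi_n)<\infty$ almost surely by \eqref{chernoff} below.

\subsection{Regular problems}

Fix an open interval $I$ which is either $]a,b[$ itself or a subinterval with
$1\in I$ and $\zeta(I)>0$. For an interval $J$ let
$\cM_J:=\{q\in L^1:q\in J\text{ a.e.}\}$ and
\[
G_J(q,\delta):=\{g\in\cM_J:\|g-q\|\le\delta\}.
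\]
Let $\cC$ be the union of the sets $\cM_J$ over all compact intervals
$J\subset I$. It is dense in $\cM:=\cM_{\bar I}$, where $\bar I$ is the
closure of $I$ in $\R$.

\begin{definition}
For $q\in\cC$ put
$F^+(q):=\sup_J\inf_{\delta>0}\sup_{G_J(q,\delta)}F$, where $J$ ranges over
the compact subintervals of $I$ with $q\in\cM_J$. A Borel function $F$ is
\emph{regular} if $\inf_{\cC}F^+=\inf F$.
\end{definition}

Thus nearly optimal values must survive perturbations that are bounded and
small in $L^1$. No growth is required of $F$.

\begin{proposition}
\label{P:reg}
Let $\Omega\subset\cM$ be a non-empty Borel set, with interior and closure
taken relative to $\cM$. The problems of minimizing $\Phi$ and $-\Phi$ over
$\Omega$ are both regular in each of the following cases.
\begin{enumerate}
\item[(R1)] $\Omega\subset cl(int\,\Omega)$, and $\Phi:\Omega\to\R$ is
continuous.
\item[(R2)] $\Omega$ is open and $\Phi(q)=\int\psi(x,q(x))\,P(dx)$. Here
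$\psi:\cX\times\bar I\to[0,\infty]$ is measurable, it is convex and lower
semicontinuous in its second argument, and $\psi(\cdot,t)\in L^1$ for all
$t\in I$.
\end{enumerate}
\end{proposition}

\begin{example}
Case (R1) contains the hypotheses of \cite{BS2} on $\Omega$ and $\Phi$, with
compactness and \eqref{growth} deleted. Case (R2) contains every
$f$-divergence with generator finite on $I$, the separable Bregman distances
of such generators to a reference density in $\cC$, and $\int|q-q_0|^r\,dP$
for $r\ge1$ and $q_0\in L^r$. These functionals need not be continuous: for
non-atomic $P$, the Kullback--Leibler divergence is unbounded on every ball.
Gaussian weights admit every open interval $I\ni1$, so they serve for all
these objectives at once.
\end{example}

\section{Bare-Simulation-Method for Problems without Growth Conditions}
\label{S3}

\subsection{Minimization and maximization}

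The following is our main result.

\begin{theorem}
\label{T:main}
(a) For every $n$ and every Borel function $F$,
\begin{equation}
B_n(F)\ \ge\ \inf F-\varepsilon_n,\qquad
\varepsilon_n:=\frac{K_n}{n}\log\Big(1+\frac{2n}{K_n}\Big).
\label{universal}
\end{equation}
(b) The following statements are equivalent.
\begin{enumerate}
\item[(i)] $K_n/n\to0$, and $\|T_nq-q\|\to0$ for every $q\in L^1$.
\item[(ii)] $B_n(F)\to\inf F$ in $[-\infty,\infty]$ for every regular $F$.
\end{enumerate}
\end{theorem}

From now on, ``condition (i)'' refers to this theorem. Applying it to $\Phi$
and $-\Phi$ by means of Proposition \ref{P:reg}, we obtain

\begin{corollary}
\label{C:main}
Assume condition (i), and (R1) or (R2). Then
\begin{align*}
\inf_\Omega\Phi&=-\lim_{n\to\infty}\frac1n\log
\E\Big[\exp\big(n\,(D(\xi_n)-\Phi(\xi_n))\big)\mathbf 1_\Omega(\xi_n)\Big],\\
\sup_\Omega\Phi&=\phantom{-}\lim_{n\to\infty}\frac1n\log
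\E\Big[\exp\big(n\,(D(\xi_n)+\Phi(\xi_n))\big)\mathbf 1_\Omega(\xi_n)\Big].
\end{align*}
\end{corollary}

\begin{remark}
(a) The error term in \eqref{universal} does not depend on the weights, the
objective, the constraint set or the cell masses.

(b) For finite $\cX$, the partition into points satisfies condition (i). If
$\mathcal F$ is countably generated, condition (i) is obtained by moving
slowly enough through a refining sequence of finite partitions that generates
$\mathcal F$ up to null sets; this follows from martingale convergence. On
$[0,1]^d$ with Lebesgue measure and equal cubes, condition (i) says exactly
that $K_n\to\infty$ and $K_n=o(n)$.
\end{remark}

\subsection{The method without spare weights}

Suppose that all $u_k$ are integers $\ge2$, along a sequence of values of
$n$. Let $B_n^0$ be defined by \eqref{Bn} with $n_k=u_k$ in place of
\eqref{spare}. For finite $\cX$ this is exactly the quantity used in
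\cite{BS2}. For it, the divergence in \eqref{growth} can be replaced by any
positive multiple of its logarithm.

\begin{theorem}
\label{T:log}
(a) Assume condition (i). If $F$ is regular and $F\ge\alpha\log(1+D)-c$ for
some $\alpha>0$ and $c\in\R$, then $B_n^0(F)\to\inf F$.

(b) Let $\cX$ be finite and partitioned into points, and let $\zeta$ be
normal with variance $1$. If $h:[0,\infty[\,\to[0,\infty[$ is continuous and
nondecreasing with $\liminf_{r\to\infty}h(r)/\log r=0$, then
$B^0_n(h\circ D)=-\infty$ for every $n$.
\end{theorem}

\begin{example}
(a) With the rounding of \cite{BS2}, even linear growth can fail when the
$u_k$ are not integers. Take $P=(\frac12,\frac12)$, normal weights of
variance $1$, and odd $n$. The second coordinate of their density is normal
with variance $2(n+1)/n^2$, and it is weighted by $e^{n(t-1)^2/4}$. The
weighted density is therefore $\exp\big(\frac{n}{4(n+1)}t^2+O(|t|)\big)$ as
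$|t|\to\infty$. So for $\Omega=\R^2$ and $\Phi(q)=\|q-1\|$ their expectation
in \eqref{old} is infinite.

(b) The compact case of \cite[Theorem 22]{BS2} is deduced there from
\eqref{growth}, and thus tacitly assumes that $D$ is bounded on $\Omega$.
Some such assumption is needed. For $K=1$ and exponential weights one has
$\varphi(t)=t-1-\log t$, and $e^{n\varphi(t)}\,\Pi[\Wb_n\in dt]$ is a
multiple of $dt/t$. So the expectation is infinite for $\Omega=[0,1]$ and
$\Phi=0$.

With the blocks \eqref{spare}, Corollary \ref{C:main} covers both problems.
\end{example}

\section{Bare-Simulation-Method with Constant-Total-Mass Side Constraint}
\label{S4}

Let $\cS:=\{q\in L^1:q\ge0,\ \int q\,dP=1\}$. For subsets of the simplex,
\cite[Section VIII]{BS2} uses a separate construction, based on power
generators and an inner minimization over the scale. Since Theorem
\ref{T:main} needs no growth, we can simply extend the objective so that it
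is constant along rays. Put $N(g):=g/\int g\,dP$ if $\int g\,dP>0$, and
$N(g):=0$ otherwise.

\begin{corollary}
\label{C:simplex}
Assume condition (i). Suppose that $a=0$, or that $a<0$ and
$\zeta(]0,b[)>0$. Let the non-empty Borel set $\Omega\subset\cS$ and the
function $\Phi$ satisfy (R1) or (R2) in the relative topology of $\cS$, with
$]0,\infty[$ in place of $I$ in (R2). Then
\[
\inf_\Omega\Phi=-\lim_{n\to\infty}\frac1n\log
\E\Big[\exp\big(n\,(D(\xi_n)-\Phi(N(\xi_n)))\big)\mathbf 1_\Omega(N(\xi_n))\Big],
\]
and the same holds with $-\Phi$ in place of $\Phi$.
\end{corollary}

\section{The Error of the Bare-Simulation-Method and its Optimality}
\label{S5}

Let $]t_-,t_+[$ be the image under $\Lambda'$ of the interior of
$\{\Lambda<\infty\}$. This is the interval of strict convexity of $\varphi$.
It equals $]a,b[$ for Gaussian, Poisson and gamma weights. Fix a compact
interval $J\subset\,]t_-,t_+[$ of length $|J|>0$, and let $\cB$ be the box of
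all $\pi_n$-step functions with values in $J$.

\begin{theorem}
\label{T:rate}
There is a constant $C$, depending only on $\zeta$ and $J$, with the
following property. Suppose that $\min_ku_k\ge C$, and put
\[
e_n:=\frac1{2n}\sum_{k=1}^{K_n}\log u_k\ \le\ \frac{K_n}{2n}\log\frac n{K_n},
\qquad r_n:=\frac{CK_n}{n}.
\]
Then for every Borel function $F$ and every $q\in\cB$,
\begin{equation}
B_n(F)\le\sup\{F(g):g\in\cB,\ \|g-q\|\le r_n\}+e_n+r_n .
\label{up}
\end{equation}
If $F=+\infty$ outside $\cM_J$, then also
\begin{equation}
B_n(F)\ge\inf F-e_n-r_n .
\label{low}
\end{equation}
\end{theorem}

We compare this with all formulas of the form
$-\frac1n\log\E[f(\xi)e^{-n\Phi(\xi)}]$, where the random element $\xi$ of
$\cB$ and the factor $f\ge0$ are arbitrary but do not depend on $\Phi$. Each
such formula corresponds to a measure $\nu$ on $\cB$. Its worst-case error is
\[
\mathrm{err}_n(\nu):=\sup\Big\{\Big|-\frac1n\log\int_{\cB}e^{-n\Phi}\,d\nu
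-\min_{\cB}\Phi\Big|\ :\ \Phi\text{ is $1$-Lipschitz on }\cB\Big\}.
\]

\begin{theorem}
\label{T:minimax}
The minimum of $\mathrm{err}_n(\nu)$ over all Borel measures $\nu$ on $\cB$
is
\[
e_n^*:=\frac1{2n}\sum_{k=1}^{K_n}\log\Big(1+\frac{u_k|J|}{2}\Big).
\]
If $\min_ku_k\ge C$, then bare simulation satisfies
\[
e_n^*\ \le\ \mathrm{err}_n(\nu_n)\ \le\ e_n^*+C'K_n/n,
\]
where $C'$ depends only on $\zeta$ and $J$. In particular, for a fixed
partition with $K$ cells and every weight distribution,
\[
\mathrm{err}_n(\nu_n)=\frac{K\log n}{2n}+O\Big(\frac1n\Big).
\]
\end{theorem}

\begin{example}
(a) Let $\cX$ have $K$ points, let $\Omega\subset\cM_J$ be a finite union of
compact convex sets with non-empty interior, and let $\Phi$ be Lipschitz.
Take a minimizer $q^*$ and a ball, with centre $q_0$ and radius $\rho$, in
the same convex piece. For large $n$, the ball of radius $r_n$ about
$q^*+(r_n/\rho)(q_0-q^*)$ lies in that piece. By \eqref{up} and \eqref{low},
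the error is at most $K\log n/(2n)+O(1/n)$.

(b) Let $\Omega$ be an \emph{arbitrary} non-empty subset of $\cB$, possibly
with empty interior, and let $\Phi$ be $1$-Lipschitz on $\cB$. If the method
is run on the closed $r_n$-neighbourhood of $\Omega$ in $\cB$, then
\eqref{up} and \eqref{low} show that it returns $\inf_\Omega\Phi$ up to
$e_n+2r_n$.

(c) Let $P$ be Lebesgue measure on $[0,1]^d$. Let $\Phi$ be Lipschitz on
$\Omega=\cM_J$, with a minimizer $q^*$ that is H\"older continuous of order
$s\in\,]0,1]$. For equal cubes, $\|T_nq^*-q^*\|=O(K_n^{-s/d})$. Taking
$q=T_nq^*$ and $K_n\asymp(n/\log n)^{d/(s+d)}$ gives the error
$O\big((\log n/n)^{s/(s+d)}\big)$.
\end{example}

\section{Bare-Simulation Estimators of Minima and Minimizers}
\label{S6}

Let $\xi_n^{(1)},\dots,\xi_n^{(L_n)}$ be independent copies of $\xi_n$. The
\emph{naive estimators}, formed as in \cite[Section XII]{BS2}, are
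\[
\widehat B_n:=-\frac1n\log\frac1{L_n}\sum_{\ell=1}^{L_n}
e^{n(D-F)(\xi_n^{(\ell)})},\qquad
\widehat m_n:=\min_{\ell\le L_n}F(\xi_n^{(\ell)}).
\]
Thanks to the spare weights, $\nu_n$ has finite total mass $Z_n$. Hence
$\nu_n/Z_n$ is a probability distribution, under which the values on the
cells are independent. For normal weights of variance $1$, the $k$-th value
is normal with mean $1$ and variance $1/(n_k-u_k)$. From independent draws
$\eta_n^{(\ell)}$ of $\nu_n/Z_n$ we form the \emph{speed-up estimators}
\[
\widetilde B_n:=-\frac1n\log\frac1{L_n}\sum_{\ell=1}^{L_n}
e^{-nF(\eta_n^{(\ell)})},\qquad
\widetilde m_n:=\min_{\ell\le L_n}F(\eta_n^{(\ell)}).
\]
With $\inf\emptyset=\infty$, let
\[
v(R):=\inf\{F(q):D(q)<R\},\qquad
v^+(R):=\inf\{F^+(q):q\in\cC,\ D(q)<R\}.
\]
Write $v(R+)$ for the right-hand limit of the nonincreasing function $v$.

\begin{theorem}
\label{T:est}
Assume condition (i). Let $F$ be regular and
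$\frac1n\log L_n\to R\in[0,\infty]$. The following hold almost surely.
\begin{enumerate}
\item[(a)] If $R=\infty$, then $\widehat B_n$ and $\widehat m_n$ converge to
$\inf F$.
\item[(b)] If $R<\infty$, then all limit points of $\widehat B_n$ and
$\widehat m_n$ lie in $[v(R+),v^+(R)]$. In case (R2), and in case (R1) with
finite $\cX$, one has $v^+=v$. Both estimators then converge to $v(R)$,
provided that $R$ is not one of the at most countably many jumps of $v$.
\item[(c)] If $R>0$, then $\widetilde B_n$ and $\widetilde m_n$ converge to
$\inf F$.
\end{enumerate}
\end{theorem}

\begin{remark}
In (a) and (c), the sample points attaining $\widehat m_n$ and
$\widetilde m_n$ form minimizing sequences. By (b), the naive estimators with
$e^{nR}$ replications solve the problem with the additional constraint $D<R$.
So they need exponentially many replications unless $v(0+)=\inf F$. Theorem
\ref{T:minimax} concerns the bias at a given $n$; we make no claim of a
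running time polynomial in the dimension.
\end{remark}

\appendices
\section{Proofs}
\label{App}

We use both halves of Cram\'er's theorem on $\R$ \cite[Theorem 2.2.3 and the
remarks following it]{DZ}. For closed $H$ and every $m$, one has
$\Pi[\Wb_m\in H]\le2\exp(-m\inf_H\varphi)$. Exhausting the open set
$\{\varphi>s\}$ by closed sets gives
\begin{equation}
\Pi[\varphi(\Wb_m)>s]\le2e^{-ms},\qquad s\ge0.
\label{chernoff}
\end{equation}
For open $O$, one has
\begin{equation}
\liminf_{m\to\infty}\frac1m\log\Pi[\Wb_m\in O]\ge-\inf_O\varphi .
\label{cramer}
\end{equation}
From \eqref{chernoff} we get, for $0<u<m$,
\begin{equation}
\E e^{u\varphi(\Wb_m)}
=1+\int_0^\infty ue^{us}\,\Pi[\varphi(\Wb_m)>s]\,ds
\le1+\frac{2u}{m-u}.
\label{moment}
\end{equation}

The next lemma replaces the large deviation lower bound of \cite{BS2}.

\begin{lemma}
\label{L:hit}
Assume condition (i), and let the block sizes satisfy $n_k\ge2$ and
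$u_k\le n_k\le u_k+2$. For each $q\in\cC$ there are a compact interval
$J\subset I$ with $q\in\cM_J$ and a constant $\kappa$ such that, for every
$\delta>0$ and $G:=G_J(q,\delta)$,
\begin{equation}
\liminf_{n\to\infty}\frac1n\log\Pi[\xi_n\in G]\ge-D(q),\qquad
\inf_GD\ge D(q)-\kappa\delta .
\label{hit}
\end{equation}
Consequently $\limsup_nB_n(F)\le\inf_{\cC}F^+$ for every Borel function $F$.
\end{lemma}

\pf{Lemma \ref{L:hit}}
There is a compact interval $J_0\subset I$ with $\Pi[\Wb_m\in J_0]>0$ for all
$m\ge2$. If $\zeta(I)>0$, any compact subinterval of positive $\zeta$-mass
will do. Otherwise $I=\,]a,b[$ and $\zeta$ sits on the two points $a$ and
$b$. Then $J_0=[\frac{a+b}2,\frac{a+2b}3]$ will do, because
$\frac12\le\lceil m/2\rceil/m\le\frac23$.

Choose a compact interval $J_1\subset I$ with $q\in\cM_{J_1}$, and a compact
interval $J\subset I$ whose interior contains $J_0\cup J_1$. Let $\kappa$ be
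a Lipschitz constant of $\varphi$ on $J$. This gives the second inequality in
\eqref{hit}.

Let $0<\tau<\delta/2$ be so small that $J_1+[-\tau,\tau]\subset J$. Cover
$J_1$ by finitely many open intervals of length $\tau$. If $t$ lies in one of
them, say $O$, then $O\subset[t-\tau,t+\tau]$ and
$\inf_O\varphi\le\varphi(t)$. By \eqref{cramer}, there is therefore an
$m_0\ge3$ with
\[
\Pi[\,|\Wb_m-t|\le\tau\,]\ge e^{-m(\varphi(t)+\tau)}
\qquad\text{for all }m\ge m_0,\ t\in J_1 .
\]
Put $c_0:=\min_{2\le m<m_0}\Pi[\Wb_m\in J]\in\,]0,1]$.

Let $t_k\in J_1$ be the value of $T_nq$ on $A_k$. Consider the event that
$|Y_k-t_k|\le\tau$ whenever $n_k\ge m_0$, and $Y_k\in J$ whenever $n_k<m_0$.
The cells of the second kind have total mass at most $m_0K_n/n$. So on this
event $\xi_n\in\cM_J$ and, for large $n$,
\[
\|\xi_n-q\|\le\tau+|J|\,m_0K_n/n+\|T_nq-q\|\le\delta .
\]
By independence, the event has probability at least
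\[
c_0^{K_n}\exp\Big(-\sum_k(u_k+2)(\varphi(t_k)+\tau)\Big)
\ \ge\ \exp\big(-n(D(q)+\tau)-O(K_n)\big).
\]
Here we used Jensen's inequality
$\sum_ku_k\varphi(t_k)=nD(T_nq)\le nD(q)$ and the boundedness of $\varphi$ on
$J_1$. Since $K_n=o(n)$ and $\tau$ is arbitrarily small, the first inequality
in \eqref{hit} follows.

Together, the two inequalities give
\begin{equation}
\liminf_{n\to\infty}\frac1n\log\nu_n(G)\ge-\kappa\delta .
\label{mass}
\end{equation}
Hence $\limsup_nB_n(F)\le\sup_GF+\kappa\delta$. Letting $\delta\downarrow0$
gives $\limsup_nB_n(F)\le F^+(q)$.
\done

\pf{Proposition \ref{P:reg}}
In case (R1), $F^+=F$ on $\cC\cap int\,\Omega$. This set is dense in
$\Omega$, so by continuity the infimum of $F$ over it is $\inf F$. The
argument applies to both signs of $\Phi$.

In case (R2), $\Phi$ is lower semicontinuous by Fatou's lemma, and hence
Borel. For almost every $x$, the function $\psi(x,\cdot)$ is finite at the
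rational points of $I$, and so on all of $I$. Being convex and lower
semicontinuous, it is a continuous map from $\bar I$ to $[0,\infty]$. For
compact $J\subset I$ and $t\in J$,
\[
\psi(x,t)\le\psi(x,\min J)+\psi(x,\max J).
\]
By dominated convergence along almost everywhere convergent subsequences,
$\Phi$ is continuous on $\cM_J$. Thus $F^+=F$ on $\cC\cap\Omega$, for both
signs.

Given $q\in\Omega$, let $q_j$ be its truncation to $J_j$, where the compact
intervals $J_j\ni1$ increase to $I$. Then $q_j\to q$ almost everywhere and in
$L^1$, so $q_j\in\cC\cap\Omega$ eventually. Since $q_j(x)$ lies between $1$
and $q(x)$,
\begin{equation}
\psi(x,q_j(x))\le\psi(x,1)+\psi(x,q(x)).
\label{between}
\end{equation}
Hence $\Phi(q_j)\to\Phi(q)$, by dominated convergence if $\Phi(q)<\infty$ and
by Fatou's lemma otherwise. This proves regularity for both signs.
\done

\pf{Theorem \ref{T:main}}
(a) We have $nD(\xi_n)=\sum_ku_k\varphi(Y_k)$ and $n_k-u_k\ge1$. By
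independence, \eqref{moment} and the concavity of the logarithm,
\begin{equation}
1\le Z_n:=\E e^{nD(\xi_n)}\le\prod_k(1+2u_k)\le e^{n\varepsilon_n}.
\label{Z}
\end{equation}
Since $\int e^{-nF}d\nu_n\le Z_ne^{-n\inf F}$, this gives \eqref{universal}.

(b) Under (i) we have $\varepsilon_n\to0$, so (ii) follows from (a) and Lemma
\ref{L:hit}.

Conversely, assume (ii), and suppose that $K_n\ge\gamma n$ for some
$\gamma>0$ and infinitely many $n$. For these $n$, the mean of the $u_k$ is
at most $1/\gamma$, so at least half of the cells have $u_k\le2/\gamma$. Each
cell has mass at least $1/n$, so these cells have total mass at least
$\gamma/2$. By Jensen's inequality,
\[
-B_n(0)\ge\E D(\xi_n)\ge\frac\gamma2\,
\min_{2\le m\le2+2/\gamma}\E\varphi(\Wb_m).
\]
The minimum is positive, because $\Wb_m$ is non-degenerate and $\varphi$
vanishes only at $1$. This contradicts (ii) for the regular function $F=0$.
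Hence $K_n/n\to0$.

Next let $q\in\cC$ and $\delta>0$. The function that is $0$ on the open
$\delta$-ball about $q$ and $+\infty$ elsewhere is regular. By (ii), for
large $n$ this ball has positive $\nu_n$-measure, so it contains a
$\pi_n$-step function $g$. Then
\[
\|T_nq-q\|\le\|T_n(q-g)\|+\|g-q\|<2\delta .
\]
Thus $T_nq\to q$ for all $q\in\cC$. The linear span of $\cC$ contains all
bounded functions, and the $T_n$ are contractions. So $T_nq\to q$ for all
$q\in L^1$.
\done

\pf{Theorem \ref{T:log}}
(a) Lemma \ref{L:hit} applies to $n_k=u_k$ and gives
$\limsup_nB_n^0(F)\le\inf F$. For the other direction we may assume that
$\inf F$ is finite. Write $K=K_n$. By \eqref{moment},
$\E e^{(n-s)D(\xi_n)}\le(2n/s)^K$ for $0<s<n$. For $s\ge n$ this expectation
is at most $1$. The identity
$(1+D)^{-K-1}=\frac1{K!}\int_0^\infty s^Ke^{-s}e^{-sD}\,ds$ then yields
\[
\E\Big[e^{nD(\xi_n)}\big(1+D(\xi_n)\big)^{-K-1}\Big]
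\le1+\frac{(2n)^K}{K!}\le1+\Big(\frac{2en}{K}\Big)^K=e^{o(n)}.
\]
Put $\theta:=(K+1)/(\alpha n)$, which tends to $0$. For $\theta<1$ we have
\[
F\ge(1-\theta)\inf F+\theta\,\big(\alpha\log(1+D)-c\big).
\]
Therefore $B_n^0(F)\ge(1-\theta)\inf F-\theta c-o(1)$, which tends to
$\inf F$.

(b) Here $\varphi(t)=(t-1)^2/2$, and $e^{nD}$ cancels the exponential in the
density of $\xi_n$. The weighted law of $\xi_n$ is thus a multiple of
Lebesgue measure on $\R^K$. Restricting the integral to the ellipsoid
$\{D\le r\}$ bounds the expectation from below by $c_nr^{K/2}e^{-nh(r)}$,
with $c_n>0$ independent of $r$. This is unbounded in $r$.
\done

\pf{Corollary \ref{C:simplex}}
By assumption we may take $I=\,]0,b[$. Let $F(g):=\pm\Phi(N(g))$ if
$N(g)\in\Omega$, and $F(g):=+\infty$ otherwise. Then
$\inf F=\inf_\Omega(\pm\Phi)$, and by Theorem \ref{T:main} it suffices to
show that $F$ is regular.

Since $]0,1]\subset I$, the set $N(\cC)$ consists of all members of $\cS$
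that are bounded and bounded away from $0$. For compact $J\subset I$, the map
$N$ sends $\cM_J$ continuously into $\cS\cap\cM_{J'}$ for a compact interval
$J'\subset\,]0,\infty[$. The continuity properties of $\Phi$ in the proof of
Proposition \ref{P:reg} therefore give $F^+(g)=F(g)$ whenever $g\in\cC$ and
$N(g)\in int\,\Omega$.

For $q\in\cS$ with $q\ne1$, put
\[
q_j:=1+\Big(1-\frac1j\Big)\Big[\min\{(q-1)_+,j\}-\beta_j(1-q)_+\Big],\qquad
\beta_j:=\frac{\int\min\{(q-1)_+,j\}\,dP}{\int(q-1)_+\,dP}.
\]
For $q=1$ put $q_j:=1$. As $\int(q-1)_+\,dP=\int(1-q)_+\,dP$, we have
$\int q_j\,dP=1$. Also $1/j\le q_j\le j+1$, so $q_j\in N(\cC)$. Moreover
$q_j$ lies between $1$ and $q$, and $q_j\to q$ almost everywhere and in
$L^1$. Hence $N(\cC)$ is dense in $\cS$, which settles (R1). In case (R2),
\eqref{between} gives $\Phi(q_j)\to\Phi(q)$ as before.
\done

\pf{Theorem \ref{T:rate}}
Let $[z_-,z_+]$ be the preimage of $J$ under $\Lambda'$. Under $\Pi_z$, let
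the weights have the tilted law $e^{zy-\Lambda(z)}\zeta(dy)$. It has mean
$\Lambda'(z)$; let $\sigma_z^2$ be its variance and $\mu_z$ its third
absolute central moment. On $[z_-,z_+]$, the quantities $\sigma_z$,
$1/\sigma_z$ and $\mu_z$ are bounded. For $m$ weights, the likelihood ratio
of $\Pi_z$ to $\Pi$ is $\lambda_z(\Wb_m)$, where
$\lambda_z(t):=e^{m(zt-\Lambda(z))}$.

\emph{Proof of \eqref{low}.} For $t\in J$,
\[
e^{m\varphi(t)}=\max_{z\in[z_-,z_+]}\lambda_z(t)
\le\lambda_{z_-}(t)+\int_{z_-}^{z_+}m\,|t-\Lambda'(z)|\,\lambda_z(t)\,dz .
\]
Insert $t=\Wb_m$, take expectations, and apply the Cauchy--Schwarz inequality
under $\Pi_z$. This gives
\[
\E\big[e^{m\varphi(\Wb_m)}\mathbf 1_J(\Wb_m)\big]
\le1+\sqrt m\int_{z_-}^{z_+}\sigma_z\,dz\le C_1\sqrt m .
\]
Since $u_k\le n_k\le3u_k$, we get $\nu_n(\cM_J)\le\prod_kC_1\sqrt{3u_k}$.
This is \eqref{low}, provided that $C\ge\log(\sqrt3\,C_1)$.

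\emph{Proof of \eqref{up}.} By the Berry--Esseen theorem
\cite[Section XVI.5]{Fel}, the distribution function of
$\sqrt m\,(\Wb_m-\Lambda'(z))/\sigma_z$ under $\Pi_z$ differs from the
standard normal one by at most $\beta/\sqrt m$, where
$\beta:=\sup_z3\mu_z/\sigma_z^3$. Put
\[
h:=5(2\beta+1)\sup_z\sigma_z,\qquad
m_1:=\max\Big\{\frac{2h}{|J|},\ \sup_z\frac{h^2}{\sigma_z^2}\Big\},
\]
all suprema being over $[z_-,z_+]$.

Let $m\ge m_1$ and $t=\Lambda'(z)\in J$. At least one of the intervals
$[t-h/m,t]$ and $[t,t+h/m]$ lies in $J$; call it $H_m(t)$. We have
$h/(\sigma_z\sqrt m)\le1$, and the standard normal density exceeds $1/5$ on
$[-1,1]$. Together with $e^{m\varphi}\ge\lambda_z$, this gives
\[
\E\big[e^{m\varphi(\Wb_m)}\mathbf 1_{H_m(t)}(\Wb_m)\big]
\ge\Pi_z[\Wb_m\in H_m(t)]
\ge\frac{h}{5\sigma_z\sqrt m}-\frac{2\beta}{\sqrt m}\ge\frac1{\sqrt m}.
\]
Now suppose $\min_ku_k\ge m_1$, and let $t_k$ be the value of $q$ on $A_k$.
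Let $G\subset\cB$ be the set of step functions whose $k$-th value lies in
$H_{n_k}(t_k)$ for every $k$. Each $g\in G$ satisfies
$\|g-q\|\le\sum_k\frac{u_k}{n}\frac{h}{n_k}\le hK_n/n$. Since
$u_k\ge n_k-2$,
\[
\nu_n(G)\ge\prod_k\frac{\exp(-2\max_J\varphi)}{\sqrt{3u_k}} .
\]
As $B_n(F)\le\sup_GF-\frac1n\log\nu_n(G)$, we obtain \eqref{up} as soon as
$C\ge\max\{m_1,\ h,\ 2\max_J\varphi+\log\sqrt3\}$.
\done

\pf{Theorem \ref{T:minimax}}
Write $J=[j_-,j_+]$ and identify $\cB$ with $J^{K_n}$, so that
$n\|g-q\|=\sum_ku_k|g_k-q_k|$. Following \cite{Wil}, let
\[
w_k:=\tfrac12\big(\delta_{j_-}+\delta_{j_+}+u_k\,\mathrm{Leb}|_J\big).
\]
For $s\in J$ one has
$u_k\int_Je^{-u_k|s-t|}\,dt=2-e^{-u_k(s-j_-)}-e^{-u_k(j_+-s)}$, and hence
$\int e^{-u_k|s-t|}\,w_k(dt)=1$. The product measure $w:=\bigotimes_kw_k$
therefore satisfies
\begin{equation}
\int e^{-n\|g-q\|}\,w(dq)=1\quad(g\in\cB),\qquad w(\cB)=e^{2ne_n^*}.
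\label{weight}
\end{equation}

Let $\nu$ have finite error $\epsilon$. Testing with $\Phi=0$ and with
$\Phi=\|\cdot-q\|$ gives
\[
\nu(\cB)\le e^{n\epsilon},\qquad
\int e^{-n\|g-q\|}\,\nu(dg)\ge e^{-n\epsilon}\quad(q\in\cB).
\]
Integrate the second inequality with respect to $w(dq)$. By \eqref{weight},
$\nu(\cB)\ge e^{2ne_n^*-n\epsilon}$. Hence $\epsilon\ge e_n^*$.

Conversely, a $1$-Lipschitz function $\Phi$ with minimizer $q^*$ satisfies
$0\le\Phi-\min\Phi\le\|\cdot-q^*\|$. By \eqref{weight},
\[
1\le\int e^{-n(\Phi-\min\Phi)}\,dw\le e^{2ne_n^*}.
\]
So the measure $e^{-ne_n^*}w$ has error at most $e_n^*$.

Finally, Theorem \ref{T:rate} with $q=q^*$ gives
$\mathrm{err}_n(\nu_n)\le e_n+2r_n$. It remains to note that
$e_n\le e_n^*+\frac{K_n}{2n}\log\frac2{|J|}$.
\done

\pf{Theorem \ref{T:est}}
\emph{Upper bounds in (a) and (b).} Let $q\in\cC$ satisfy $D(q)<R$, take
$G=G_J(q,\delta)$ from Lemma \ref{L:hit}, and put
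$\rho_n:=\Pi[\xi_n\in G]$. By \eqref{hit}, $L_n\rho_n$ grows at least
exponentially. By Chebyshev's inequality, the probability that fewer than
$L_n\rho_n/2$ replications fall into $G$ is at most $4/(L_n\rho_n)$, which is
summable. By the Borel--Cantelli lemma, almost surely for large $n$,
\[
\widehat m_n\le\sup_GF,\qquad
\widehat B_n\le\sup_GF-D(q)+\kappa\delta-\frac1n\log\frac{\rho_n}2 .
\]
By \eqref{hit}, both upper limits are at most $\sup_GF+\kappa\delta$. Let
$\delta\downarrow0$ along a sequence, and let $q$ run through a minimizing
sequence for $v^+(R)$. Then both upper limits are almost surely at most
$v^+(R)$. For $R=\infty$ this bound is $\inf F$, because $F$ is regular and
$D$ is finite on $\cC$.

\emph{Lower bounds in (a) and (b).} By \eqref{Z}, Markov's inequality and the
Borel--Cantelli lemma, almost surely
$L_n^{-1}\sum_\ell e^{nD(\xi_n^{(\ell)})}\le n^2e^{n\varepsilon_n}$ for large
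$n$. Then
\[
\widehat B_n\ge\widehat m_n-\varepsilon_n-\frac{2\log n}{n}.
\]
Since $\widehat m_n\ge\inf F$, this completes (a). For $R<\infty$ and
$\delta>0$, \eqref{Z} gives
\[
\Pi\Big[\max_\ell D(\xi_n^{(\ell)})\ge R+\delta\Big]
\le L_ne^{-n(R+\delta-\varepsilon_n)},
\]
which is summable. So $\widehat m_n\ge v(R+\delta)$ eventually, and both
lower limits are almost surely at least $v(R+)$.

\emph{The equality $v^+=v$.} Clearly $v^+\ge v$. For the converse, it
suffices that the approximations in the proof of Proposition \ref{P:reg}
eventually preserve the constraint $D<R$. In case (R2) this holds because
$\varphi(q_j)\le\varphi(q)$. For finite $\cX$ it holds because
$D:\cM\to[0,\infty]$ is continuous.

\emph{Part (c).} We always have
$\widetilde B_n\ge\widetilde m_n\ge\inf F$. Let $q\in\cC$, and take $G$ as
above with $\kappa\delta<R$. By \eqref{mass} and \eqref{Z}, the hit
probability $\widetilde\rho_n:=\nu_n(G)/Z_n$ satisfies
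$\liminf_n\frac1n\log\widetilde\rho_n\ge-\kappa\delta$. So
$L_n\widetilde\rho_n$ grows at least exponentially, and the Chebyshev
argument gives $\limsup_n\widetilde B_n\le\sup_GF+\kappa\delta$ almost
surely. Letting $\delta\downarrow0$ and varying $q$ as before, we obtain
$\limsup_n\widetilde B_n\le\inf_{\cC}F^+=\inf F$.
\done

\end{document}
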